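# An Additive Competitive Ratio for Deterministic Online Facility Service Leasing with Known Client Sites

Claude

*Autonomous unpublished manuscript*

**Keywords:** Facility Location, Service Leasing, Set Cover Leasing, Deterministic Online Algorithms, Competitive Analysis, Entropy.

**Abstract:** A provider that leases services knows neither where demand will appear nor how long it will last. With $m$ facilities, $p$ client sites and $L$ lease types, the first difficulty forces a deterministic competitive ratio of roughly $\log m\log p$, and the second forces $\Omega(L)$. We show that, up to $\log\log$ factors in the first term, the two losses only add. We study *Online Non-metric Facility Service Leasing* with $k$ services, at most $q$ services per client, and sites known in advance. We give a deterministic algorithm with competitive ratio $O(L+\min\{q,m\}+\log(m\log N)\log N(\log\log N)^3)$, where $N=mk(p+1)$. The ratio is independent of the number of clients, the lease lengths, the prices and the dormant fees. For one service and $\log p\le m\le p$, it is optimal up to a factor $O((\log\log p)^4)$, and up to a constant once $L\ge\log m\log p(\log\log p)^3$. The same holds for set cover leasing on a known set system.

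## 1 INTRODUCTION

A health authority that leases capacity from clinics has to guess twice. To choose clinics, it must guess where patients will appear. To choose contracts, it must guess how long they will keep coming. Markarian and Khallouf (2021) modelled this as the *Online Non-metric Facility Service Leasing* problem (non-metric OFSL). They proposed a randomized algorithm with stated ratio $O(\log(n+m\,l_{max})\log(Lm))$, for $n$ clients and longest lease length $l_{max}$. They asked for better ratios and for a deterministic algorithm.

Their lower bound is a sum, with one term from set cover and one from parking permits, while their upper bound is a product. Deterministic algorithms show the same mismatch, already for set cover leasing with $m$ sets and $p$ elements. There the lower bound is roughly $L+\log m\log p$. The standard upper bound treats every (element, day) pair as an element and gives $O(\log(mL)\log(p\,l_{max}))$. This expression is unbounded for fixed $m$, $p$ and $L$. With $L$ distinct power-of-two lengths, it is never below order $L\log(mL)$.

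We show that for deterministic algorithms the sum is essentially the truth. An algorithm is *$r$-competitive* if it pays at most $r$ times the offline optimum on every input. When the possible client sites are known in advance, we achieve

$$O\big(L+\min\{q,m\}+\log(m\log N)\,\log N\,(\log\log N)^3\big),$$

where:

- $L$ is the number of lease types;
- $m$ is the number of facilities;
- $q$ is the largest number of services that one client requests;
- $N=mk(p+1)$, for $k$ services and $p$ sites.

Without advance knowledge of the sites, no deterministic ratio below $m$ is possible (Bienkowski et al., 2021).

**Main idea.** Deterministic rounding usually keeps an exponential weight for every possible demand. Leases expire at many time scales, and this method loses a little at each of them. We recover the loss by also buying leases that cover the *recent past*. If one time scale loses much, then the demands that arrive uncovered must be distributed differently from their predecessors at that scale. Each such change consumes entropy. A sequence over $N$ symbols has only $\ln N$ entropy per position to share among all scales, however many scales there are.

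**Outline.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 reduces it to a covering problem. Section 5 presents the algorithm, Section 6 analyzes it, and Section 7 lists open questions.

## 2 RELATED WORK

Meyerson (2005) introduced leasing through the *Parking Permit* problem. He proved that every deterministic algorithm for it has ratio $\Omega(L)$. Coester and Turoczy (2026) showed that the optimal deterministic ratio is exactly $L$.

Alon et al. (2009) gave a deterministic $O(\log m\log p)$-competitive algorithm for online set cover on a known system of $m$ sets and $p$ elements. For fixed $\delta>0$ and $\log p\le m\le\exp(p^{1/2-\delta})$, they also proved a deterministic lower bound of $\Omega(\log m\log p/(\log\log m+\log\log p))$, with unit costs. Buchbinder and Naor (2009) replaced $m$ in the upper bound by the largest number of sets containing an element. Deterministic algorithms without leasing are known for non-metric facility location (Bienkowski et al., 2021; Borst et al., 2025) and for set cover with penalties (Borst and Venzin, 2025).

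With leasing, Abshoff et al. (2016) gave a randomized algorithm for set cover, and Markarian and Meyer auf der Heide (2019) gave one for non-metric facility location. The closest works to ours are the deterministic algorithms for these two problems, by Markarian and Kassar (2020) and Markarian and Fachkha (2023). For neither problem do we know an earlier deterministic bound of the form $O(L)+\mathrm{polylog}(mp)$.

We use several known ideas:

- The multiplicative update and the exponential weights follow Alon et al. (2009) and Buchbinder and Naor (2009).
- Encoding distances by nested groups of facilities goes back to Kolen and Tamir (1990).
- Encoding dormant fees by virtual demands is due to Markarian and Khallouf (2021).
- Choosing sets by coverage per unit cost is the rule of Chvátal (1979).
- Summing entropy increments over dyadic scales is a standard tool in fractal geometry (Hochman and Shmerkin, 2012).

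## 3 PROBLEM DESCRIPTION

**Definition 1** (non-metric OFSL with known sites). *There are $m$ facilities, $k$ services, $p$ sites and $L$ lease types, each type with its own length. The following data are known in advance:*

- *the services offered by each facility $i$;*
- *a positive price for leasing an offered service $\sigma$ at $i$ with each type;*
- *a dormant fee $f_{i\sigma}\ge0$, due on every day on which the offered service $\sigma$ is not leased at $i$;*
- *a connecting cost $d(u,i)\in[0,\infty]$ for each site $u$ and facility $i$.*

*Any number of clients arrive over time. Each has a site and a nonempty bundle of at most $q$ services. A client must be connected on arrival to facilities at which, jointly, all its services are currently leased. It pays $d(u,i)$ once for each facility $i$ that it uses. The objective is the sum of prices, fees and connecting costs.*

We assume that the optimum is finite. Logarithms inside asymptotic bounds are taken to be at least 1.

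## 4 COVERING FORMULATION

**Interval Model.** Following Meyerson (2005), round each lease length down to a power of two. For each type, cut the days into aligned *periods* of that length, and let leases run for one period. Every day then lies in $L$ nested periods, one per type. Coinciding periods of different types are kept distinct and ordered by type.

An original lease meets at most three periods of its type, so the optimum grows by a factor of at most 3. Conversely, an original lease bought today lasts until the end of today's period of its type. Neither replacement increases fees or connecting costs. It therefore suffices to work in this model.

**Definition 2** (Lease Cover). *A universe $U$ of $N$ elements is known in advance. A lease $a$ has a period $P(a)$, a set $S_a\subseteq U$ and a price $c_a>0$. The leases of a period are known when it begins, and every element lies in at most $m$ of them. A lease is* current *during its period. An element is* covered *if it lies in a bought current lease.*

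*Requests $(E,\pi)$, with $E\subseteq U$ and $\pi\in(0,\infty]$, arrive one at a time, any number per day. After seeing a request, the algorithm may buy current leases. It then pays the penalty $\pi$ unless all of $E$ is covered. A positive lower bound on all prices and penalties is known. The objective is the sum of prices and penalties.*

Set cover leasing is the case of singleton requests with infinite penalties. We encode non-metric OFSL as follows.

**Elements.** For each site $u$, sort the facilities by connecting cost, breaking ties arbitrarily. Write the costs as $d_1\le\dots\le d_m$, and put $d_{m+1}=\infty$. Create an element $(u,\sigma,r)$ for each site $u$, service $\sigma$ and $r\le m$. Also create an element $(i,\sigma)$ for each facility and service. Thus $N=mk(p+1)$.

A lease of $\sigma$ at $i$ contains $(i,\sigma)$. It also contains every $(u,\sigma,r)$ for which $i$ is among the first $r$ facilities of $u$.

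**Requests.** For a client with site $u$ and bundle $\mathcal B$, issue

$$\big(\{(u,\sigma,r):\sigma\in\mathcal B\},\ d_{r+1}-d_r\big)$$

for each $r$ with $d_r<d_{r+1}$. At the end of each day, issue $(\{(i,\sigma)\},f_{i\sigma})$ for each positive fee.

**Algorithm's Decisions.** Buy the leases that the Lease Cover algorithm buys. After a client's requests, find the least $r$ such that all its services are leased among its first $r$ facilities. Connect it to at most $\min\{q,m\}$ of these that jointly serve it.

**Lemma 1.** *Suppose a Lease Cover algorithm pays at most $R$ times the optimum for leases and $O(1)$ times the optimum in penalties. Then these decisions are $O(R+\min\{q,m\})$-competitive for non-metric OFSL.*

*Proof.* Let $D$ be the sum of $d_1$ over all clients. Use the leases of an optimal OFSL solution as a Lease Cover solution. If the last facility used by a client has position $r$, its penalties total at most $d_r-d_1$. The remaining penalties equal the fees. So the Lease Cover optimum plus $D$ is at most the OFSL optimum.

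If the online algorithm selects $r$ for a client, it has paid all that client's penalties of smaller index. They total $d_r-d_1$, and the connections cost at most $\min\{q,m\}\,d_r$. Every fee due has also been paid as a penalty. Hence fees and connections together cost at most $\min\{q,m\}$ times the sum of $D$ and all penalties. □

## 5 ONLINE ALGORITHM

We now solve Lease Cover. By padding, assume $m\ge2$ and $N\ge16$.

**Parameters.** Put $\eta=\lceil\log_2(mL+1)\rceil$. Let $\lambda\ge2$ be the least integer for which

$$Q=2^\lambda,\qquad H=900\lambda^2\ln N,\qquad \rho=\eta(H+1)$$

satisfy $Q\ge\max\{L,\rho\}$. Then $\lambda=O(\log L+\log\log(mN))$.

Scale all prices and penalties to be at least $Q$, and round them up to integers. This loses a factor of at most 2.

**Ticks.** The algorithm works in steps called *ticks*, numbered $0,1,2,\dots$ over the whole run. Tick $t$ handles an element $e_t$ that is uncovered when the tick starts. A day may contain any number of ticks. A tick *belongs* to the $L$ periods containing its day. The ticks of a period $P$ are consecutive, and $\beta_P$ denotes the first one.

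For an interval $I$ of ticks, $\mu_I$ is the empirical distribution of $(e_t)_{t\in I}$.

**Sessions.** Sessions group periods of similar age, measured in ticks. A *window* is an interval $W=[w,w+s)$ of nonnegative integers, where $s\ge Q$ is a power of two dividing $w$. Its predecessor is $W^-=[w-s,w)$.

The window is *admissible* for $P$ if $w-s\ge\beta_P$. The period $P$ is a *member* of $W$ if $W$ is an inclusion-maximal admissible window for $P$ and tick $w-1$ belongs to $P$. A window with at least one member is a *session*. Its members are known at tick $w-1$.

The members of a session share a tick, so they are nested: $P_1\supseteq\dots\supseteq P_{n_W}$. A member is *alive* until its last day ends. The alive members always form a prefix of this list.

The *leases of $W$* are the leases $a$ of its members with $c_a\le|W|$. A current lease is *eligible* at tick $t$ if it is a lease of a session containing $t$. That session is unique, because the maximal admissible windows of a period are disjoint.

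**Variables.** Each lease has a fractional value $x_a$. Each session keeps a copy $z_{W,a}$ for each of its leases. All these values start at 0. Define

$$M_W=\sum_a c_az_{W,a},\qquad X_{W,j}(e)=\sum_{a:\ e\in S_a,\ P(a)\in\{P_1,\dots,P_j\}}z_{W,a}.$$

Both sums range over leases of $W$, including expired ones. Each session also has a budget $B_W$.

**Potential.** Let $\chi_{W,j}(e)$ be 1 if no bought lease of $P_1,\dots,P_j$ contains $e$, and 0 otherwise. Put

$$F_W(e)=1+\frac1Q\sum_{j:\ P_j\text{ alive}}\chi_{W,j}(e)\exp(X_{W,j}(e)),$$

$$\psi(\tau)=\ln\Big(\frac1N\sum_{e\in U}\ \prod_{W\ni\tau}F_W(e)\Big),\qquad \Psi=\sum_{\tau\text{ not yet started}}\psi(\tau).$$

The product ranges over the sessions opened so far. Every $\psi(\tau)$ is nonnegative, and only finitely many are nonzero.

---

**Algorithm 1: Online Algorithm for Lease Cover.**

On request $(E,\pi)$: while $E$ has an uncovered element $e$ and fewer than $\pi$ active ticks have been spent on this request, run *Tick*$(e)$. If $E$ is then not fully covered, pay $\pi$.

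***Tick*$(e)$**, with number $t$. Let $X_t$ be the sum of $x_a$ over the current leases containing $e$. The tick is *active* if $X_t\le H$, and *idle* otherwise.

1. If the tick is active, do the following for each eligible lease $a$ containing $e$, with session $W\ni t$. Increase $x_a$ by
$$\Delta=\min\Big\{1-x_a,\ \frac{\eta}{c_a}\Big(x_a+\frac1{mL}\Big)\Big\}$$
and run *Record*$(W,a,\Delta)$. If now $x_a=1$, buy $a$.
2. Open each session $W$ that starts at $t+1$, and run *Record*$(W,a,x_a)$ for each of its leases.
3. Consider each session $W\ni t+1$ that was just opened or has $M_W>\lambda B_W$. Set $B_W$ to the least of $|W|,2|W|,4|W|,\dots$ with $M_W\le\lambda B_W$, and run *Cover-past*$(W)$.

***Record*$(W,a,\Delta)$.** If buying $a$ would lower $\Psi$ by at least $c_a/Q$, buy it. Then add $\Delta$ to $z_{W,a}$.

***Cover-past*$(W)$.** Put $\nu=\mu_{W^-}$ and $K=\emptyset$. For the alive members $P_1,P_2,\dots$ in this order:

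- While some lease $a$ of $W$ with period $P_j$ satisfies
$$\frac{\nu(S_a\setminus K)}{c_a}>\frac{\nu(K)+1/Q}{B_W},$$
select one that maximizes the left side. Buy it unless it is already bought, and add $S_a$ to $K$.
- Store $K_j=K$.

---

## 6 COMPETITIVE ANALYSIS

Let $Opt$ be the optimum of the scaled instance. Fix any number $T\ge1$ of ticks that the algorithm executes, and consider the run up to the end of these ticks. Define

$$\Gamma=\sum_W n_W|W|,\qquad Z=\sum_W M_W,$$

where the sums range over the opened sessions and use the final values of $M_W$.

We first bound the number of active ticks by $O(Opt)$. Next we bound the purchases in terms of $T$. Finally we show that at least half of all ticks are active.

### Sessions and fractional values

**Lemma 2.** *Let $P$ be a period that has a tick.*

*(a) Its maximal admissible windows are disjoint and have nondecreasing lengths. They cover a final segment of the integers, which includes every $t\ge\beta_P+2Q$.*

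*(b) Such a window of length $s$ lies in $[\beta_P+s,\beta_P+4s)$. In particular, there are at most three of each length.*

*(c) If such a window contains a tick of $P$, then $P$ is a member of it.*

*Moreover, $\Gamma\le6LT$.*

*Proof.* Any two windows are nested or disjoint. If a window is admissible, so is every later window of the same length. The window of length $Q$ containing $t\ge\beta_P+2Q$ is admissible. This gives (a).

For (b), let $[w',w'+2s)$ be the window of length $2s$ containing the given one. It is not admissible, so $w'+2s<\beta_P+4s$. The lower bound is admissibility itself.

For (c), if $t\in[w,w+s)$ is a tick of $P$, then $\beta_P\le w-1<t$. So tick $w-1$ belongs to $P$.

Finally, suppose $P$ has $D_P$ ticks. If $P$ is a member of $W$, all ticks of $W^-$ belong to $P$, so $|W|\le D_P$. By (b), the sessions of $P$ have total length at most $6D_P$. Since $\sum_PD_P=LT$, the bound on $\Gamma$ follows. □

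For an executed tick $t\in W$, let $y_{W,t}$ be the value of $X_{W,j}(e_t)$ at the start of the tick, where $j$ is the number of alive members. It is 0 if $j=0$.

A current lease with $x_a>0$ was eligible earlier. By Lemma 2, it is a lease of exactly one session $W\ni t$. Steps 1 and 2 ensure that $z_{W,a}=x_a$. Hence

$$X_t=\sum_{W\ni t}y_{W,t}.\tag{1}$$

**Lemma 3.** *There are at most $5\,Opt$ active ticks.*

*Proof.* Fix a lease $a$, and count the active ticks $t$ of $P=P(a)$ with $e_t\in S_a$. At most $4c_a$ of them have $t-\beta_P<4c_a$.

Each of the others lies in a session $W$ of $P$ with $4|W|>t-\beta_P\ge4c_a$, by Lemma 2 and $c_a\ge Q$. So $a$ is eligible. Unless $x_a$ reaches 1, the tick multiplies $x_a+1/(mL)$ by $1+\eta/c_a\ge2^{\eta/c_a}$, where we use $\eta\le c_a$. Since $2^\eta\ge mL+1$, the lease is bought after at most $c_a$ such ticks. From then on, no tick of $P$ has its element in $S_a$. The count is therefore at most $5c_a$.

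Now fix an optimal solution. A request whose penalty $\pi$ it pays has at most $\pi$ active ticks. Every other active tick is counted above for one of its leases. □

**Lemma 4.** *We have $Z\le\Gamma+6\lambda\rho T$, and $M_W\le4Q|W|$ for every session $W$.*

*Proof.* An element lies in at most $mL$ current leases. So a tick increases $\sum_ac_ax_a$ by at most $\eta(H+1)=\rho\le Q$.

Let $P$ be a member of $W=[w,w+s)$. Its contribution to $M_W$ consists of increases made to its leases at ticks in $[\beta_P,w+s)$. By Lemma 2(b), these ticks lie in $[w-3s,w+s)$ for every member. This proves the second claim.

For the first claim, the ticks with $t-\beta_P<s/Q$ contribute at most $s$ to the pair $(P,W)$. Over all pairs, this is at most $\Gamma$. Every other contributing tick satisfies

$$(t-\beta_P)/4<s\le Q(t-\beta_P).$$

For fixed $t$ and $P$, this allows at most $\lambda+2$ values of $s$. So each increase is counted in at most $3(\lambda+2)\le6\lambda$ sessions in this way. □

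### Purchases by Record

**Lemma 5.** *The leases bought by Record cost at most $\Gamma+2Z$. Moreover,*

$$\sum_{t<T}\ \sum_{W\ni t}\max\{0,\ y_{W,t}-\lambda\}\le T\ln N+21\lambda T.$$

*Proof.* Initially $\Psi=0$. Buying a lease or ending a period cannot increase it. Opening $W$ inserts factors $F_W(e)\le1+n_W/Q$, so it increases $\Psi$ by at most $n_W|W|/Q$.

Consider *Record*$(W,a,\Delta)$ just before $z_{W,a}$ is raised. If $a$ is bought by then, all terms involving $z_{W,a}$ vanish, and raising it has no effect on $\Psi$.

Otherwise, take any $\tau\in W$ that has not started, and expand the factor $F_W$ in the sum defining $\psi(\tau)$. Let $\theta_\tau$ be the fraction of that sum contributed by the terms involving $z_{W,a}$. Buying $a$ would delete these terms, and so would lower $\Psi$ by at least

$$\sum_\tau-\ln(1-\theta_\tau)\ge\sum_\tau\theta_\tau.$$

Since $a$ was not bought, $\sum_\tau\theta_\tau<c_a/Q$. As $\Delta\le1$, raising $z_{W,a}$ increases $\Psi$ by

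$$\sum_\tau\ln\big(1+(\exp(\Delta)-1)\theta_\tau\big)\le2\Delta c_a/Q.$$

All increases of $\Psi$ therefore total at most $(\Gamma+2Z)/Q$. Since $\Psi\ge0$, the same bound holds for all decreases. Each purchase by *Record* lowers $\Psi$ by at least $c_a/Q$, which proves the first claim.

When tick $t$ starts, the term $\psi(t)$ leaves $\Psi$. Call its value at that moment $\psi_t$. By Lemmas 2 and 4,

$$\sum_{t<T}\psi_t\le\frac{\Gamma+2Z}{Q}\le\frac{18LT+12\lambda\rho T}{Q}\le21\lambda T.$$

At that moment $e_t$ is uncovered, so $F_W(e_t)\ge\max\{1,\exp(y_{W,t})/Q\}$ for each session $W\ni t$. Keep only the summand of $e_t$ in $\psi(t)$, and use $\ln Q\le\lambda$. This gives

$$\sum_{W\ni t}\max\{0,\ y_{W,t}-\lambda\}\le\ln N+\psi_t.$$

Summing over $t$ finishes the proof. □

### Purchases by Cover-past

**Lemma 6.** *The leases bought by Cover-past cost at most $2\Gamma+8Z$. At the start of each tick of a session $W$, every alive member $P_j$ satisfies*

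$$\sum_{e\notin K_j}\nu(e)X_{W,j}(e)\le\lambda\big(\nu(K_j)+1/Q\big),\tag{2}$$

*where $\nu=\mu_{W^-}$ and $K_j$ comes from the latest run of Cover-past$(W)$.*

*Proof.* Consider one run, with budget $B$. Every lease of $W$ has $c_a\le|W|\le B$. We bound the cost of the run in two ways.

First, the ratios $\nu(S_a\setminus K)/c_a$ never increase during the run. Once the selections for one member cost at least $B$, the value $\nu(K)$ is at least $B$ times that member's largest remaining ratio, so its loop stops. The run thus costs at most $2n_WB$.

Second, selecting $a$ multiplies $\nu(K)+1/Q$ by more than $1+c_a/B\ge2^{c_a/B}$. This quantity stays between $1/Q$ and $1+1/Q$. The run thus costs at most $B\log_2(Q+1)\le2\lambda B$.

Different runs for $W$ have different budgets. By the first bound, a run with $B=|W|$ costs at most $2n_W|W|$. Every larger budget satisfies $B<2M_W/\lambda$, so the larger budgets sum to at most $4M_W/\lambda$. By the second bound, their runs cost at most $8M_W$. Summing over $W$ proves the first claim.

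For (2), recall that $K$ only grows during a run. By the stopping condition, every lease $a$ of $W$ with period among $P_1,\dots,P_j$ satisfies

$$\nu(S_a\setminus K_j)\le c_a\big(\nu(K_j)+1/Q\big)/B_W.$$

Multiply by $z_{W,a}$, sum over these leases, and use $M_W\le\lambda B_W$, which step 3 maintains. □

### Idle ticks

Lemma 5 leaves up to $\lambda$ units of $X_t$ uncontrolled in each of up to $L$ sessions. The next two lemmas remove this factor $L$.

Split each window $W$ into $Q$ consecutive *slots* of length $|W|/Q$. For an interval $I$, let $g_I$ be the vector $(\sqrt{\mu_I(e)})_{e\in U}$. Norms are Euclidean.

**Lemma 7.** *Let $T'$ be a power of two, and let $e_0,\dots,e_{T'-1}$ be any sequence in $U$. Summing over all windows $W\subseteq[0,T')$ that do not start at 0,*

$$\sum_W\ \sum_{I\text{ slot of }W}|I|\,\|g_I-g_{W^-}\|^2\le51\lambda T'\ln N.$$

*Proof.* Consider the binary tree of dyadic subintervals of $[0,T')$. Let

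$$A_s=\sum_{|V|=s}s\cdot\mathrm{Ent}(\mu_V),$$

where $V$ is dyadic and Ent is Shannon entropy with natural logarithms. Then $0\le A_s\le T'\ln N$.

Relative entropy satisfies the standard inequality $\|g_I-g_V\|^2\le\mathrm{KL}(\mu_I\|\mu_V)$. Also, $\mu_V$ is the average of the distributions of its dyadic subintervals of any one length. For powers of two $s'\le s$, it follows that

$$\sum_{|V|=s}\ \sum_{I\subseteq V,\,|I|=s'}|I|\,\|g_I-g_V\|^2\le\sum_{|V|=s}\ \sum_{I\subseteq V,\,|I|=s'}|I|\,\mathrm{KL}(\mu_I\|\mu_V)=A_s-A_{s'}.$$

Taking $s'=s/Q$ and summing over $s$, the right sides telescope to at most $\lambda$ positive terms. Hence

$$\sum_W\ \sum_{I\text{ slot of }W}|I|\,\|g_I-g_W\|^2\le\lambda T'\ln N.\tag{3}$$

For a non-root interval $V$, let $\delta_V$ be the distance between $g_V$ and the vector of its parent. Taking $s'=s/2$ gives

$$\sum_V|V|\,\delta_V^2\le T'\ln N.\tag{4}$$

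Now let $W=[w,w+s)$ with $w>0$. Let $\mathcal V(W)$ be the tree path from $W$ to $W^-$, without its top vertex. Each $V\in\mathcal V(W)$ has length at least $s$ and has $w$ as an endpoint. There are at most two of each length. Since $2\sum_{i\ge0}2^{-i/2}<7$, the triangle and Cauchy–Schwarz inequalities give

$$s\,\|g_W-g_{W^-}\|^2\le s\Big(\sum_{V\in\mathcal V(W)}\delta_V\Big)^2\le7\sum_{V\in\mathcal V(W)}\sqrt{s|V|}\;\delta_V^2.$$

A fixed $V$ occurs for at most two windows of each length $s\le|V|$. Its factors $\sqrt{s|V|}$ therefore sum to at most $7|V|$. By (4),

$$\sum_W|W|\,\|g_W-g_{W^-}\|^2\le49\,T'\ln N.\tag{5}$$

Finally, $\|g_I-g_{W^-}\|^2\le2\|g_I-g_W\|^2+2\|g_W-g_{W^-}\|^2$. The claim follows from (3), (5) and $2\lambda+98\le51\lambda$. □

**Lemma 8.** *At most $T/2$ of the first $T$ ticks are idle.*

*Proof.* Fix a session $W$ that contains an executed tick, and put $\nu=\mu_{W^-}$. Call a slot of $W$ *regular* if all its ticks are among the first $T$, and both $B_W$ and the number of alive members are the same at the start of all of them.

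By Lemma 4 and $\lambda\ge2$, we have $B_W\le2Q|W|$. So the budget changes at most $\lambda+1$ times. The number of alive members changes at most $n_W$ times, and at most one slot is partly executed. Hence at most $n_W+\lambda+2$ irregular slots contain executed ticks.

Let $I$ be a regular slot with $j\ge1$ alive members, and put $\varepsilon_I=\|g_I-g_{W^-}\|^2$. Throughout $I$, the set $K_j$ is fixed and covered. Ticks handle only uncovered elements, so $\mu_I(K_j)=0$. Consequently

$$\nu(K_j)\le\varepsilon_I.$$

Evaluate $X_{W,j}$ at the start of the last tick of $I$. Define $h(e)=\min\{1,X_{W,j}(e)/\lambda\}$ outside $K_j$, and $h(e)=0$ on $K_j$. The values $z_{W,a}$ never decrease, so $\min\{\lambda,y_{W,t}\}\le\lambda h(e_t)$ for all $t\in I$.

For every element, $\mu_I(e)\le2\nu(e)+2\big(\sqrt{\mu_I(e)}-\sqrt{\nu(e)}\big)^2$. Together with (2), this yields

$$\sum_e\mu_I(e)h(e)\le2\big(\nu(K_j)+1/Q\big)+2\varepsilon_I\le4\varepsilon_I+2/Q.$$

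Regular slots with no alive member have $y_{W,t}=0$. Bounding each irregular slot by $\lambda|W|/Q$, we obtain

$$\sum_{t\in W,\ t<T}\min\{\lambda,y_{W,t}\}\le4\lambda\sum_{I\text{ regular}}|I|\,\|g_I-g_{W^-}\|^2+\frac{\lambda|W|}{Q}(n_W+\lambda+4).$$

Now sum over sessions. Since $n_W+\lambda+4\le4\lambda n_W$, the last terms total at most $4\lambda^2\Gamma/Q\le24\lambda^2T$.

For the first terms, pad $e_0,\dots,e_{T-1}$ arbitrarily to length $T'$, the least power of two that is at least $T$. A session $[w,w+s)$ with an executed tick has $s\le w<T'$, so it lies in $[0,T')$. By Lemma 7 and $T'\le2T$, the first terms total at most $408\lambda^2T\ln N$.

Adding Lemma 5 and using (1),

$$\sum_{t<T}X_t\le T\ln N+21\lambda T+24\lambda^2T+408\lambda^2T\ln N\le450\lambda^2T\ln N=\frac{HT}{2}.$$

Every idle tick has $X_t>H$, so at most $T/2$ ticks are idle. □

### The competitive ratio

**Theorem 1.** *For Lease Cover (Definition 2), Algorithm 1 is deterministic, pays $O(Opt)$ in penalties, and pays*

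$$O\big(L+\log(m\log N)\,\log N\,(\log\log(mN))^3\big)\cdot Opt$$

*for leases.*

*Proof.* Lemmas 3 and 8 give $T\le10\,Opt$ for every number $T$ of executed ticks. In particular, the algorithm terminates. From now on, let $T$ be the total number of ticks.

A penalty $\pi$ is paid only after $\pi$ active ticks on its request. So the penalties total at most $5\,Opt$.

The leases bought because $x_a=1$ cost at most $\sum_ac_ax_a\le\rho T$. By Lemmas 2, 4, 5 and 6, all leases together cost at most

$$\rho T+3\Gamma+10Z\le(78L+61\lambda\rho)\,T=O(L+\eta\lambda^3\log N)\cdot Opt.$$

Put $G=\log_2(mN)$. If $L\le G^3$, then $\eta=O(\log(m\log N))$ and $\lambda=O(\log G)$, which gives the stated bound. If $L>G^3$, then $\eta\lambda^3\log N=O(L^{2/3}\log^3L)=O(L)$. □

Combining Theorem 1 with Lemma 1, and using $m\le N$, gives the main result.

**Theorem 2.** *Non-metric OFSL with $m$ facilities, $k$ services, $L$ lease types, $p$ sites known in advance and at most $q$ services per client has a deterministic algorithm with competitive ratio*

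$$O\big(L+\min\{q,m\}+\log(m\log N)\,\log N\,(\log\log N)^3\big),\qquad N=mk(p+1).$$

**Corollary 1.** *Let $k=1$ and $\log p\le m\le p$. The best deterministic competitive ratio with known sites is*

$$\Omega\Big(L+\frac{\log m\log p}{\log\log p}\Big)\quad\text{and}\quad O\big(L+\log m\log p\,(\log\log p)^3\big).$$

*The same bounds hold for set cover leasing on a known system of $m$ sets and $p$ elements.*

*Proof.* In this range, $\log N=O(\log p)$ and $\log(m\log N)=O(\log m)$. The upper bound follows from Theorem 2.

Set cover leasing is the special case with zero fees and connecting costs in $\{0,\infty\}$. With one useful set, it is the Parking Permit problem. When all leases outlast the input and the cheapest type has unit price, it is unweighted online set cover. Both lower bounds quoted in Section 2 therefore apply, and their maximum is at least half their sum. □

## 7 DISCUSSION & FUTURE WORK

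With known sites, each lease type adds only a constant to the deterministic competitive ratio, on top of a term within $\log\log$ factors of the set cover bound. Neither the number of clients nor the lengths of the leases matter.

Four questions remain.

1. Can the $\log\log$ factors be removed? They come from copying values between sessions, from the cutoff $\lambda$ in Lemma 5, and from the overlap of scales in Lemma 7.
2. What is the right dependence on the bundle size? The term $\min\{q,m\}$ is absorbed when $q=O(L+\log m\log N)$. We make no optimality claim for larger bundles.
3. Can the algorithm run in polynomial time? Each tick takes polynomially many operations on real numbers. However, the number of ticks can grow with the ratio of the largest finite price or penalty to the smallest, so the running time is pseudo-polynomial.
4. Is the randomized ratio additive too? Our analysis does not decide whether $O(\log L)+\mathrm{polylog}(N)$ is achievable for a fixed set of sites and arbitrarily many clients.

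## REFERENCES

Abshoff, S., Kling, P., Markarian, C., Meyer auf der Heide, F., and Pietrzyk, P. (2016). Towards the price of leasing online. *Journal of Combinatorial Optimization*, 32(4):1197–1216.

Alon, N., Awerbuch, B., Azar, Y., Buchbinder, N., and Naor, J. (2009). The online set cover problem. *SIAM Journal on Computing*, 39(2):361–370.

Bienkowski, M., Feldkord, B., and Schmidt, P. (2021). A nearly optimal deterministic online algorithm for non-metric facility location. In *STACS*. arXiv:2007.07025.

Borst, S., Eliáš, M., and Venzin, M. (2025). Stronger adversaries grow cheaper forests: online node-weighted Steiner problems. In *SODA*. arXiv:2410.18542.

Borst, S. and Venzin, M. (2025). To buy or not to buy: deterministic rent-or-buy problems on node-weighted graphs. arXiv:2507.08698.

Buchbinder, N. and Naor, J. (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286.

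Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235.

Coester, C. and Turoczy, A. (2026). Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262.

Hochman, M. and Shmerkin, P. (2012). Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175(3):1001–1059.

Kolen, A. and Tamir, A. (1990). Covering problems. In *Discrete Location Theory*. Wiley.

Markarian, C. and Fachkha, C. (2023). An online deterministic algorithm for non-metric facility leasing. In *ICEIS*.

Markarian, C. and Kassar, A.-N. (2020). Online deterministic algorithms for connected dominating set & set cover leasing problems. In *ICORES*, pages 121–128.

Markarian, C. and Khallouf, P. (2021). Online facility service leasing inspired by the COVID-19 pandemic. In *ICINCO*, pages 195–202.

Markarian, C. and Meyer auf der Heide, F. (2019). Online algorithms for leasing vertex cover and leasing non-metric facility location. In *ICORES*, pages 315–321.

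Meyerson, A. (2005). The parking permit problem. In *FOCS*, pages 274–282.
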